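# Optimal Communication Rounds for Cache-enabled Local Updates in Convex Vertical Federated Learning with a Frozen Top Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), one party sends activations and the other returns derivatives. Caching these messages and reusing them locally saves communication in practice. We determine how much it can save when the label owner's model is frozen and the training problem is convex.

In our model, activations have width $m$ and range over a known bounded convex set, and an epoch consists of $k$ mini-batches. The label owner returns the value and the derivative of a convex Lipschitz loss at any requested activation. The derivatives are $\nu$-Hölder, so that $\nu=0$ is the non-smooth case and $\nu=1$ is the smooth case. For every fixed $m\ge2$, in the worst case over dataset sizes, the optimal number of rounds to reach expected error $\varepsilon$ is
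$$\widetilde\Theta\Big(k+k^{2/m}\,\varepsilon^{-\frac{1-2/m}{2+\nu}}\Big).$$
Polylogarithmically many epochs therefore suffice at width two, whereas polynomially many rounds are necessary from width three on. At every fixed width, the exponent is below $1/3$ for smooth losses, against $1/2$ for Nesterov's method. It is below $1/2$ for non-smooth losses, against $1$ for proximal splitting. The upper bound is attained by an explicit protocol. The lower bound holds for all randomized protocols in the model, with unlimited cache and computation.

## 1 Introduction

VFL trains a model on features held by different organizations. Party A computes an activation $z_i\in\mathbb R^m$ for each instance $i$. Party B, which owns the labels and the top model, replies with the derivative of the loss at $z_i$. These exchanges cross a wide-area network and dominate the training time.

**(Cache-enabled Local Updates)** FedBCD [2] reuses the latest reply for several updates. CELU-VFL, by Fu et al. [1], keeps a table of earlier replies and weights each instance by the reliability of its entry. It is several times faster than vanilla training in experiments. Its stated guarantee, however, has the same order $1/\sqrt T$ as that of stochastic gradient descent.

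**(Motivation)** This leaves open whether a cache can improve the *order* of the round complexity, and what the best possible order is. The table in [1] has a feature that general optimization theory does not exploit. It stores one derivative *per instance*, and that derivative describes a function of only $m$ variables, however large the model and the dataset are. For convex losses, a stale derivative also remains valid forever as a supporting hyperplane. On the other hand, the instances are coupled through the model, so a reply about one instance can move the others into regions where their caches say little.

**(Summary of Contributions)** We answer both questions in the convex, frozen-top model of Section 2.

- We give a protocol, TanCache, that uses $\widetilde O(k+k^{2/m}\varepsilon^{-(1-2/m)/(2+\nu)})$ rounds for every fixed $m\ge2$. For a given $k$, the bound does not depend on the number of instances or of model parameters.
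- A simpler version is polynomial in the width. It uses $\widetilde O(m^3k+m^{5/2}\varepsilon^{-1/(2+\nu)})$ rounds and queries each instance only $O(m^3\log(1/\varepsilon))$ times.
- We prove a matching lower bound, up to logarithmic factors, for every fixed $m$ and all $k$ and $\nu$.

The table shows the full-batch case $k=1$, omitting logarithms and factors that depend only on $m$.

| | Non-smooth | Smooth |
|---|---|---|
| Best earlier size-independent bounds known to us, $m\ge2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| Optimal, $m\le2$ | $1$ | $1$ |
| Optimal, $m=3$ | $\varepsilon^{-1/6}$ | $\varepsilon^{-1/9}$ |
| Optimal, fixed $m\ge3$ | $\varepsilon^{-\frac12(1-2/m)}$ | $\varepsilon^{-\frac13(1-2/m)}$ |

## 2 Preliminaries

### 2.1 Vertical Federated Learning

Let $\mathcal Z\subseteq(\mathbb R^m)^n$ be the set of activation tuples that Party A's models can produce on the $n$ instances. The label, Party B's features and the frozen top model define a loss $\ell_i:\mathbb R^m\to\mathbb R$ for each instance. The task is
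$$\min_{z\in\mathcal Z}\;F(z)=\frac1n\sum_{i=1}^n\ell_i(z_i).$$
We write $|\cdot|$ for the Euclidean norm and fix a minimizer $z^*$.

**Assumption 1.** The set $\mathcal Z$ is nonempty, compact, convex and known to Party A. Every $z\in\mathcal Z$ has $|z_i|\le1$ for all $i$.

Examples are norm-constrained linear or kernel models, and mixtures of bounded networks of any architecture.

**Assumption 2.** Each $\ell_i$ is convex and 1-Lipschitz. For a known $\nu\in[0,1]$, subgradients $u,u'$ at distinct points $x,x'$ satisfy $|u-u'|\le2|x-x'|^\nu$.

For $\nu=0$ the second condition is automatic.

### 2.2 Local Update

A *query* $(i,x)$, with $x\in\mathbb R^m$ arbitrary, returns $\ell_i(x)$ and a subgradient at $x$. For an integer $k\ge1$, a *round* consists of at most $\lceil n/k\rceil$ simultaneous queries. Instances may be selected adaptively and may repeat. Between rounds, Party A may store and compute anything.

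Let $T^*(\varepsilon,k,m,\nu)$ be the least $T$ with the following property. For every $n\ge k$ and every $\mathcal Z$, some randomized $T$-round protocol outputs $y\in\mathcal Z$ with $\mathbb E F(y)-F(z^*)\le\varepsilon$, for all admissible losses and subgradient choices.

Throughout, $\varepsilon\in(0,1/2]$ and $\rho=\varepsilon^{-1/(2+\nu)}$. A tilde hides powers of $\log(1/\varepsilon)$, and a subscript $m$ allows constants that depend on $m$.

## 3 TanCache

The protocol has one free parameter $\eta\in(0,1/2]$. The other notations are as follows.

- $d=m+2$ and $\delta=\varepsilon/80$.
- $P=\lceil\log_2(1/\delta)\rceil$ is the number of phases.
- $J=\lceil C d^2\log(1/\delta)\rceil$ bounds the cache misses of an instance. Here $C$ is a large absolute constant.
- $H=\lceil2^{13}J(1+\eta(d/\varepsilon)^{1/(2+\nu)})\rceil$ is the number of steps per phase.
- $\gamma=\eta J/H$ and $\kappa=2^{22}\gamma^{2+\nu}$, so that $\kappa\le\varepsilon/(16d)$.
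- $R$ is the number of local updates per step, fixed in Appendix A.1.

When discussing a single instance, we drop the index $i$.

### 3.1 Overview

*The workset table.* After querying each loss at $0$, we may assume $\ell(0)=0$. We work with vectors $w=(z,h,\tau)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and put $e=(0,1,0)$. We also use $z,h,\tau$ as coordinate maps. A vector $(z,h,1)$ is an activation together with a predicted loss. A reply $(\ell(x),u)$ defines the *tangent*
$$a(w)=h-\tau\ell(x)-\langle u,z-\tau x\rangle .$$

For $\tau\ge0$, let $\psi(w)=\sup_a(-a(w))$ over all tangents of $\ell$, and let $K=\{w:\tau\ge0,\ \psi(w)\le0\}$. The function $\psi$ is sublinear, and
$$\psi(w)=\tau\ell(z/\tau)-h\ \ (\tau>0),\qquad \psi(w-\lambda e)=\psi(w)+\lambda,\qquad \psi(w)\le|z|+|h|. \tag{1}$$

The table caches all tangents received. It also holds the $d$ initial functionals $\tau$, $3\tau+h$ and $2\tau+z_j$, for the coordinates $j=1,\dots,m$. It determines two sets:

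- the outer set $\mathcal O=\{(z,h,1):|z|\le1,\ |h|\le2,\ a(z,h,1)\ge\delta\text{ for all cached }a\}$;
- the inner cone $I\subseteq K$, generated by $e$ and the vectors $(x,\ell(x),1)$ at queried points $x$.

The *target* $w^*=(z^*,\ell(z^*)+\delta,1)$ always lies in $\mathcal O$.

*The iterates.* Pick any $y_0\in\mathcal Z$ and set $Y_0=(y_0,0,1)$. Each step $t$ chooses a vector $w_t\in\mathcal O$ for every instance, with activations jointly in $\mathcal Z$. Phase $p\in\{0,\dots,P-1\}$ ends by setting
$$Y_{p+1}=\frac12Y_p+\frac1{2H}\sum_{t\text{ in phase }p}w_t. \tag{2}$$
Write $y_p=z(Y_p)$ and $\hat y_p=(y_p,\ell(y_p),1)$. The output is $y_P\in\mathcal Z$.

### 3.2 Staleness Test

Each instance keeps an *anchor* $v$, a *weight* $c$, and a *frame* of $d$ linearly independent cached functionals $a_1,\dots,a_d$. Initially $v=(0,0,1)$, $c=\delta$, and the frame consists of the initial functionals. Define
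$$A=\sum_j\frac{a_j}{a_j(v)},\qquad \|\xi\|=\sum_j\frac{|a_j(\xi)|}{a_j(v)},\qquad \Phi=\log\frac{|\det(a_1,\dots,a_d)|}{\prod_ja_j(v)}.$$
Let $\xi_1,\dots,\xi_d$ be the basis dual to the functionals $a_j/a_j(v)$. The vectors $\pm\xi_j$ are the vertices of the unit ball of $\|\cdot\|$.

A step with vector $w$ is a **hit** if it is not the first step of a phase, the latest test passed, and $\|w-v\|\le1/16$. A hit needs no communication. At any other step, put
$$c'=c\Big(\frac12+\frac{A(w)}{2d}\Big).$$
If $c'\ge1$, the instance **retires**. It is never queried again and has no further hits or misses. Otherwise the step is a **miss**, which is handled as follows.

1. Set $v\leftarrow w$ and $c\leftarrow c'$.
2. If the latest test failed with witness $g$, consider the old frame and the $d$ frames obtained by exchanging one member for $g$. Keep the one with the largest $\Phi$ at the new anchor.
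3. *Test* whether the $2d$ vectors $v\pm\xi_j/8$ all have $\tau>0$ and lie in $K$. By (1), each takes at most one query. If one fails, record a *witness* $g$ that is nonpositive on it: either $\tau$ or the returned tangent.
4. Query $y_p$ and $(y_p+z(v))/2$. Call the tangent at the latter point $b$.

The at most $2d+2$ queries of a miss are simultaneous. At a hit $s$, write $v_s,A_s,b_s$ for the current values of $v,A,b$.

**Discussion.** CELU-VFL measures staleness by a cosine similarity. Here it is measured in a norm defined by the cached derivatives themselves. A passed test certifies that the predicted loss is an upper bound throughout a ball of that norm.

### 3.3 Survey

At the start of phase $p\ge1$, consider an instance that has not retired. Put $\hat y=\hat y_{p-1}$, and let $\mathcal O^\circ$ be the current outer set. Let $\bar A$ and $\bar b$ be the averages of $A_s$ and $b_s$ over the hits of phase $p-1$. Lemma 4 shows that there are at least $H/2$ such hits. Put $\Lambda(w)=\bar b(\hat y+w)$.

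Call $w$ **covered** if there are $\xi',\xi''\in\operatorname{conv}(\mathcal O^\circ\cup\{0\})$ such that $Z=\xi'-\xi''-\tau(\xi'-\xi'')\hat y$ satisfies
$$\bar A(\xi'+\xi'')\le2+4\bar A(w),\qquad|\bar b(Z)|\le2\Lambda(w),\qquad w+\hat y-2\eta Z+9\Lambda(w)e\in I. \tag{3}$$
This is a closed convex constraint on $w$, known to Party A.

The *survey*, specified in Lemma 6, is a collection of queries after which the target is guaranteed to be covered. It uses $\widetilde O_m(\eta^{-(m-2)/2})$ queries for the values of $\eta$ that we use. It is skipped when $\eta=1/2$.

### 3.4 Weighted Local Updates

Let $\omega_p=2^{p+1-P}$ for $p<P$, and let $\omega_P=0$. Define
$$f_s=\frac{12}Hb_s+\frac\kappa JA_s,\qquad \bar f_p=\frac1H\sum_{\text{hits }s\text{ of phase }p}f_s,\qquad\bar f_{-1}=0.$$
At step $t$ of phase $p$, each candidate $w\in\mathcal O$ is assigned the linear functional
$$\theta_t^w=-\frac{\omega_p}{2H}h+\begin{cases}\omega_{p+1}\frac JHf_t&\text{if $w$ would be a hit},\\[2pt] -\omega_p\bar f_{p-1}+\frac3{2d}(c'A'-cA)&\text{if $w$ would be a miss},\\[2pt] -\frac3{2d}cA&\text{if $w$ would cause retirement},\\[2pt] 0&\text{if the instance has already retired}.\end{cases}\tag{4}$$
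Here $A'$ is the value that $A$ would have after items 1 and 2 of a miss. Evaluating (4) needs no communication and does not change the table.

Let $\mathcal S_t$ be the set of tuples $(w_i)_{i\le n}$ such that the activations lie in $\mathcal Z$, each $w_i\in\mathcal O_i$, and $w_i$ is covered whenever Section 3.3 applies to instance $i$ in this phase.

**Algorithm 1 (one phase).**

1. If $p\ge1$, run the surveys in parallel.
2. For each of the $H$ steps:
   - Starting anywhere in $\mathcal S_t$, perform $R$ local updates. Each adds a fixed multiple of $(\theta_{t,i}^{w_i})_i$ to $(w_i)_i$ and projects onto $\mathcal S_t$.
   - Let $w_t$ be a uniformly random one of the $R$ points at which (4) was evaluated.
   - Process the misses and retirements of $w_t$.
3. Apply (2).

**Discussion.** A miss has weight about $1/H$ in (2), and the survey explains all but an $\eta$ fraction of it. The slack certified in the previous phase absorbs the remainder, unless the instance has moved by about $H/\eta$ in its own norm. The directions (4) in effect limit this to an $\eta/H$ fraction of the instances. Each of those costs $(\eta/H)^{1+\nu}$, so the total error is about $(\eta/H)^{2+\nu}$.

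## 4 Analysis

### 4.1 Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, TanCache achieves $\mathbb EF(y_P)-F(z^*)\le\varepsilon$ with $R=\operatorname{poly}(m/\varepsilon)$ in both of the following settings.*

*(a) For any $m\ge1$ and $\eta=1/2$, it queries each instance $O(m^3\log(1/\varepsilon))$ times, and its number of rounds is*
$$O\big(m^3k\log(1/\varepsilon)+m^{5/2}\rho\log^2(1/\varepsilon)\big).$$

*(b) For $m\ge2$ and $\eta=\frac12\min\{1,(k/\rho)^{2/m}\}$, it uses $\widetilde O_m(k+k^{2/m}\rho^{1-2/m})$ rounds.*

### 4.2 Lower Bound

**Theorem 2.** *For every $m$, we have $T^*\ge k/2$. For every $m\ge3$, there is $c_m>0$ such that $T^*\ge c_mk^{2/m}\rho^{1-2/m}$.*

**Communication Complexity.** Width one embeds in width two, so the two theorems give the following.

**Corollary 3.** *For $m\in\{1,2\}$, $T^*=\widetilde\Theta(k)$. For every fixed $m\ge3$,*
$$T^*=\widetilde\Theta_m\Big(k+k^{2/m}\varepsilon^{-\frac{1-2/m}{2+\nu}}\Big).$$

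**Remark.** The formula also describes the value of bandwidth. While $k\gg\rho$, doubling the batch size halves the expression. Once $k\ll\rho$, doubling it gains only a factor $2^{2/m}$.

**Scope.** The constants are large, and the improvement over accelerated methods requires $\varepsilon$ to be small relative to $m$. We make no practical speed claim for wide activations. The upper bound uses loss values and queries at points that need not be activations of a model, and it carries no privacy guarantee. The lower bound concerns the query interface of Section 2.2 and uses a set $\mathcal Z$ with exponentially many generators.

## 5 Related Works

**Stale statistics.** Besides [1, 2], recent split-learning systems reuse cached activations [3] or correct stale derivatives by curvature estimates [4]. Lavington et al. [5] reuse a derivative through a surrogate in activation space. Chen et al. [6] prove round lower bounds for feature-partitioned data under a linear-span restriction.

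**Convex optimization.** Dimension-free first-order methods take $O(\varepsilon^{-2/(1+3\nu)})$ full-batch rounds in our model [7, 8]. For $\nu=0$, computing proximal points by cutting planes inside a primal-dual method [9] gives $\widetilde O(m/\varepsilon)$.

Our problem also has the form treated by multi-cut and disaggregated bundle methods [10, 11]. Hochbaum and Shanthikumar [12] treat $m=1$, with bounds that depend on subdeterminants of the constraints.

The closest result is by Dong et al. [13], extended to bit complexity in [14]. They use inner and outer approximations of each epigraph, as we do, and need $\widetilde O(nm)$ queries in total. Their queries are sequential, and the interior-point alternative that they discuss takes $\widetilde O(\sqrt{nm})$ iterations. For fixed $m$, Theorem 1(a) keeps the total nearly linear while making the number of adaptive stages independent of $n$.

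**Borrowed techniques.** The frame exchange resembles the simplices method of Yamnitsky and Levin [15]. The survey applies the net construction of Dudley and of Bronshtein and Ivanov [16] to slices. The directions (4) follow the idea of defensive forecasting and of pathwise martingale inequalities [17, 18]. Sampling an iterate of online gradient ascent [19] is a known way to solve an expected variational inequality [20]. The lower bound combines pointer chasing [21], used geometrically in [22], with coset coding [23].

## 6 Conclusion

In convex VFL with a frozen top model, per-instance caching changes the order of the round complexity. We have determined that order, up to logarithms, for every fixed width and all $k$ and $\nu$. The optimal dependence on a growing width, and the case in which both parties train large models, remain open.

## A Proofs

### A.1 Upper Bound

Until the proof of Theorem 1, we fix one instance. All statements about it hold on every run of the protocol.

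**Lemma 4.** *The instance has at most $J$ misses. Let $\theta_t^{\rm wt}$ consist of the terms of (4) that contain $c$ or $c'$, evaluated at $w_t$. Then*
$$3\cdot\mathbf 1[\text{the instance retires}]\le5\delta+\sum_t\theta_t^{\rm wt}(w^*-w_t).$$

*Proof.* Consider the potential $\Psi=\log c+\Phi/(2d)$. Initially $\Psi\ge\log\delta-1$.

For $v\in\mathcal O$ and a cached tangent $a$, the coefficient of $\tau$ in $a$ has absolute value at most $a(v)+3$. Hence $|a|/a(v)\le6/\delta$, and the same bound holds for the initial functionals. Since $c<1$, Hadamard's inequality gives $\Psi\le\frac12\log(6/\delta)$.

At a miss with vector $w$, put $r_j=a_j(w)/a_j(v)$, using the old frame and anchor. Let $x_1,\dots,x_{2d}$ list $r_1,\dots,r_d$ and $d$ ones. Their mean is $\mu=c'/c$. If the frame is kept, then $\Psi$ increases by
$$\frac1{2d}\sum_l\chi(x_l/\mu),\qquad\text{where }\chi(x)=x-1-\log x\ge\tfrac14\min\{1,(x-1)^2\}.$$
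An exchange can only add to this, so $\Psi$ never decreases. Apart from the at most $P$ misses that start a phase, there are two cases.

*Case 1: $\|w-v\|=\sum_j|r_j-1|>1/16$.* Put $S=\sum_l|x_l/\mu-1|$. If $S\le1/20$, then $\mu\le20/19$ and $\sum_j|r_j-1|\le\mu S\le1/19$, a contradiction. So $S>1/20$. By Cauchy–Schwarz, $\Psi$ increases by at least $1/(6400d^2)$.

*Case 2: $\|w-v\|\le1/16$ and the latest test failed.* The witness satisfies $g(v+\zeta)\le0$ for some $\zeta$ with $\|\zeta\|=1/8$. Choose $j$ to maximize $\beta=|g(\xi_j)|$. Then $0<g(w)\le\beta\|w-v-\zeta\|\le3\beta/16$. Exchanging $a_j$ for $g$ multiplies $e^\Phi$, at anchor $w$, by $\beta r_j/g(w)\ge5$. So $\Psi$ increases by at least $(\log5)/(2d)$.

This proves the bound $J$.

For the second statement, let $(v_l,c_l,A_l)$, $l=0,1,\dots$, be the successive entries. Treat a retiring vector as a last anchor with weight $c'$. Since $A_l(v_l)=d$,
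$$\frac{c_l}{2d}\big[A_l(w^*-v_l)-A_l(w^*-v_{l+1})\big]=c_{l+1}-c_l .$$
Add $\frac\delta{2d}A_0(w^*-v_0)$, which is at most $\delta/2$, to $\frac13\sum_t\theta_t^{\rm wt}(w^*-w_t)$. The result telescopes. If the instance retires, it equals $c'-\delta\ge1-\delta$. Otherwise it equals $c-\delta+\frac c{2d}A(w^*-v)$ for the final entry, and this is at least $-\delta$ because $A(w^*)\ge0$. ∎

The next lemma is the source of the exponent $m-2$. It uses the center-of-gravity method [7]. On a convex body in $\mathbb R^q$, that method needs $O(q\log(1/\alpha))$ queries to reach a queried point whose value is within $\alpha(\max f-\min f)$ of $\min f$, for any convex $f$.

**Lemma 5.** *Let $m\ge2$, let $\mathcal C$ be a known compact convex subset of the unit ball, and let $y\in\mathcal C$. Let $D$ be convex and 2-Lipschitz, with $D(y)\le\lambda$ and $\lambda\ge\delta$. Using $O_m(\eta^{-(m-2)/2}\log^2\frac1{\eta\delta})$ queries to $D$ in $O_m(\log\frac1{\eta\delta})$ adaptive stages, one can find a set $\mathcal P$, consisting of $y$ and queried points, such that $D\le2\lambda$ on $\mathcal P$ and*
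$$z\in\mathcal C,\ D(z)\le\lambda\quad\Longrightarrow\quad\tfrac12(y+z)\in\operatorname{conv}\mathcal P+\eta(\mathcal C-\mathcal C).$$

*Proof.* Move the origin to $y$. By John's theorem, the span of $\mathcal C-\mathcal C$ has coordinates whose unit ball $\mathbb B$ satisfies $m^{-1/2}\mathbb B\subseteq\mathcal C-\mathcal C\subseteq\mathbb B$. Use these coordinates, and put $\varrho^2=\eta/(2\sqrt m)\le1/4$.

Consider the nonempty slices $\mathcal C\cap\{x_j=\pm r\}$, where $r\in[\eta/(2m),1]$ is a power of two. In the hyperplane of each slice, take the sphere of radius 2 centered on the $j$-th axis. Choose a $\varrho$-net of this sphere, of size $O_m(\eta^{-(m-2)/2})$. For each net point $u$, in parallel, minimize
$$|x-u|+\tfrac4\lambda(D(x)-\lambda)_+$$
over the slice to accuracy $\varrho^2$. Add the resulting point $p_u$ to $\mathcal P$ if $D(p_u)\le2\lambda$. If $\mathcal C$ is one-dimensional, each slice is a point, and we query it directly under the same rule.

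Let $z'$ lie in a slice and satisfy $D(z')\le\lambda$. For every net point $u$, the objective at $p_u$ is at most $|z'-u|+\varrho^2\le4$. Hence $p_u\in\mathcal P$ and $|p_u-u|\le|z'-u|+\varrho^2$.

Suppose $z'$ is at distance $\Delta>0$ from the convex hull of these $p_u$. There is a unit vector $q$, parallel to the hyperplane, with $\langle q,z'-p_u\rangle\ge\Delta$ for all $u$. The ray from $z'$ in direction $q$ meets the sphere at distance at least 1. Take $u$ within $\varrho$ of the meeting point. Then $s=\langle q,u-z'\rangle\ge1/2$ and $|u-z'|\le\sqrt{s^2+\varrho^2}\le s+\varrho^2$. On the other hand, $|u-p_u|\ge s+\Delta$. So $\Delta\le2\varrho^2$, and $z'\in\operatorname{conv}\mathcal P+\eta(\mathcal C-\mathcal C)$.

Finally, take $z$ as in the statement. If $\|z\|_\infty\le\eta/m$, then $z/2\in\eta(\mathcal C-\mathcal C)$. Otherwise the segment from $z/2$ to $z$ meets a slice at some $z'$, and $D(z')\le\lambda$ by convexity. The point $z/2$ lies between $0\in\mathcal P$ and $z'$, which proves the claim. ∎

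**Lemma 6.** *If $\eta=1/2$, the target is covered without any query. For $m\ge2$ and $\eta<1/2$, it is covered after $O_m(\log^2(1/\delta))$ parallel applications of Lemma 5.*

*Proof.* If $\eta=1/2$, take $\xi'=w^*$ and $\xi''=0$, and use $\hat y\in I$.

Otherwise put $y=z(\hat y)$ and
$$D(x)=\bar b(x,\ell(x),1). \tag{5}$$
This is $\ell$ minus a known affine function. It is nonnegative, convex and 2-Lipschitz, and $D(y)=\bar b(\hat y)$. For all powers of two $\alpha\in[1,36d/\delta]$ and $\lambda\in[\delta,20]$, define
$$\mathcal W=\{w\in\mathcal O^\circ:\bar A(w)\le\alpha,\ \Lambda(w)\le\lambda\}.$$
If $\mathcal W$ is nonempty, then $D(y)\le\lambda$, and we apply Lemma 5 to $\mathcal C=z(\operatorname{conv}(\mathcal W\cup\{\hat y\}))$. These applications form the survey.

We have $\bar A(w^*)\le18d/\delta$ and $\delta\le\Lambda(w^*)\le10$. So for some pair $(\alpha,\lambda)$ we have $w^*\in\mathcal W$, $\alpha\le1+2\bar A(w^*)$ and $\lambda\le2\Lambda(w^*)$. Since $D(z^*)\le\lambda$, Lemma 5 gives
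$$\tfrac12(y+z^*)=\sum_l\mu_lp_l+\eta\,z(Z).$$
Here the sum is a convex combination of points of $\mathcal P$, and $Z$ is a difference of two points of $\operatorname{conv}(\mathcal W\cup\{\hat y\})$. Write these points as $\xi'+(1-\tau(\xi'))\hat y$ and $\xi''+(1-\tau(\xi''))\hat y$, with $\xi',\xi''\in\operatorname{conv}(\mathcal W\cup\{0\})$. Then $\bar A(\xi'+\xi'')\le2\alpha$ and $|\bar b(Z)|\le\lambda$. This gives the first two conditions of (3).

The vector $u=w^*+\hat y-2\eta Z+9\Lambda(w^*)e$ differs from $u'=2\sum_l\mu_l(p_l,\ell(p_l),1)\in I$ by a multiple of $e$. That multiple is nonnegative, because $\bar b(e)=1$ and $\bar b(u)\ge8\Lambda(w^*)\ge4\lambda\ge\bar b(u')$. Hence $u\in I$. ∎

**Lemma 7.** *With $\theta_t=\theta_t^{w_t}$,*
$$\ell(y_P)-\ell(z^*)\le17\delta+2(d+2)\kappa+\sum_t\theta_t(w^*-w_t).$$

*Proof.* At a hit $s$, the ball of radius $1/8$ about $v_s$ lies in $K$, and $\|w_s-v_s\|\le1/16$. Hence $v_s\pm2(w_s-v_s)\in K$, and
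$$w_s-\tfrac12v_s\in K,\qquad b_s(w_s)\le\tfrac32b_s(v_s),\qquad A_s(w_s)\le d+1. \tag{6}$$
With sums over the steps of phase $p$, define
$$G_p=\frac1H\sum_{\rm hits}v_s,\quad Q_p=\hat y_p+G_p,\quad \sigma_p=\frac1H\sum_{\rm hits}b_s(\hat y_p+v_s),\quad X_p=\frac1{2H}\sum_{\text{other steps}}w_t .$$
Then $G_p,Q_p\in K$ and $\sigma_p\ge0$. Since $b_s$ is the tangent at the midpoint, $\psi(\hat y_p+v_s)=-b_s(\hat y_p+v_s)$. Therefore $\psi(Q_p)\le-\sigma_p$. For $p\ge1$, put
$$\Gamma_p=\psi(Y_p-\tfrac14Q_{p-1}),\qquad E_p=\psi(\tfrac1{16}Q_{p-1}+X_p)-\tfrac1{16}\sigma_{p-1}.$$

**Claim 1.** *We have $\psi(Y_P)\le\Gamma_P$, and $\Gamma_{p+1}\le\frac12\Gamma_p+E_p$ for $1\le p<P$.*

*Proof of Claim 1.* Sublinearity gives $\psi(Y_p)\le\Gamma_p-\sigma_{p-1}/4$. By (2),
$$Y_{p+1}-\tfrac14Q_p=\tfrac14(Y_p-\hat y_p)+\tfrac14(Y_p-\tfrac14Q_{p-1})+(\tfrac1{16}Q_{p-1}+X_p)+\frac1{2H}\sum_{\rm hits}(w_s-\tfrac12v_s).$$
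Apply $\psi$, using (6) and $Y_p-\hat y_p=-\psi(Y_p)e$. ∎

**Claim 2.** *If the instance never retires, then*
$$E_p\le\kappa-\tfrac1{32}\sigma_{p-1}+\sum_{\text{misses }t\text{ of phase }p}\bar f_{p-1}(w_t).$$

*Proof of Claim 2.* Drop the index $p-1$. Sums over $t$ run over the $J'\le J$ misses of phase $p$.

Let $\xi\ne0$ lie in the cone generated by $\mathcal O^\circ$. At each hit $s$ of phase $p-1$, the norm of $\xi$ equals $A_s(\xi)$, so $v_s\pm\xi/(8A_s(\xi))\in K$. Sum over the at least $H/2$ hits, and use that the harmonic mean is at most the arithmetic mean. Since $G\in K$, this gives
$$16\bar A(\xi)G\pm\xi\in K. \tag{7}$$

Each $w_t$ is covered, with associated vectors $\xi'_t,\xi''_t,Z_t$. Put
$$\bar Z=\frac\eta H\sum_tZ_t,\qquad U=\Big(\frac1{16}-\frac{J'}{2H}\Big)\hat y+\frac G{16},\qquad \beta=\frac\eta H\sum_t(2+4\bar A(w_t)).$$
The last condition of (3) and the inclusion $I\subseteq K$ give
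$$\psi(\tfrac1{16}Q+X_p)\le\psi(U+\bar Z)+\frac9{2H}\sum_t\Lambda(w_t).$$

*Suppose $\beta\le1/256$.* Apply (7) to $\frac\eta H\sum_t\xi_t'$ with the plus sign, and to $\frac\eta H\sum_t\xi_t''$ with the minus sign. Together these use at most $G/16$. The remaining coefficient of $\hat y$ in $U+\bar Z$ is at least $1/16-J/H>0$. So $U+\bar Z\in K$.

*Suppose $\beta>1/256$.* We have $\psi(U+\bar Z)\le\psi(\hat y/128+\bar Z)$. For $D$ in (5), $\psi(w)=\tau D(z/\tau)-\bar b(w)$ when $\tau>0$. Convexity and Assumption 2 give $D(y+\zeta)+D(y-\zeta)\le2D(y)+4|\zeta|^{1+\nu}$, and $D(y-\zeta)\ge0$. Take $\zeta=128\,z(\bar Z)$. Since $\tau(\bar Z)=0$ and $|z(\bar Z)|\le2\gamma$,
$$\psi(\tfrac1{128}\hat y+\bar Z)=\frac{D(y+\zeta)-D(y)}{128}-\bar b(\bar Z)\le\frac{\bar b(\hat y)}{128}+2^{11}\gamma^{1+\nu}+\frac1H\sum_t\Lambda(w_t).$$

In both cases,
$$\psi(\tfrac1{16}Q+X_p)\le\frac{\bar b(\hat y)}{128}+\frac6H\sum_t\Lambda(w_t)+2^{19}\gamma^{1+\nu}\beta\le\frac{\bar b(\hat y)}{64}+\kappa+\sum_t\Big(\frac6H\bar b+\frac\kappa{2J}\bar A\Big)(w_t).$$
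The last step uses $6J/H\le1/128$ and $\beta\le2\gamma+\frac{4\gamma}J\sum_t\bar A(w_t)$. Because there are at least $H/2$ hits, $\bar b(\hat y)\le2\sigma$, and each summand is at most $\bar f(w_t)$. ∎

For $1\le p<P$, define
$$\Theta_p=\frac JH\sum_{\text{hits }s\text{ of phase }p-1}f_s(w^*-w_s)-\sum_{\text{misses }t\text{ of phase }p}\bar f_{p-1}(w^*-w_t).$$
There are at most $J$ misses, and $\bar f_{p-1}(w^*)\ge0$. By (6) and $18J/H\le1/32$,
$$\Theta_p\ge\sum_t\bar f_{p-1}(w_t)-\tfrac1{32}\sigma_{p-1}-(d+1)\kappa .$$
If the instance retires at any time, we use $\psi(\frac1{16}Q_{p-1}+X_p)\le\psi(X_p)\le3/2$ in place of Claim 2. In either case,
$$E_p\le\Theta_p+(d+2)\kappa+\tfrac32\mathbf 1[\text{the instance retires}].$$

By (1), $\Gamma_1\le9/2$. Unroll Claim 1, and use $\sum_p\omega_p\le2$ and Lemma 4. This gives
$$\psi(Y_P)\le14\delta+2(d+2)\kappa+\sum_{p=1}^{P-1}\omega_p\Theta_p+\sum_t\theta^{\rm wt}_t(w^*-w_t).$$
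Finally, $\ell(y_P)-\ell(z^*)=\psi(Y_P)+h(Y_P-w^*)+\delta$, and (2) gives
$$h(Y_P-w^*)\le2\delta-\sum_p\frac{\omega_p}{2H}\sum_{t\text{ in phase }p}h(w^*-w_t).$$
The terms in $w^*-w_t$ add up to exactly (4). ∎

**Proof of Theorem 1.** By Lemma 6, each compact convex set $\mathcal S_t$ contains the tuple of targets. In the norm $(\frac1n\sum_i|w_i|^2)^{1/2}$, its diameter is at most 5. The proof of Lemma 4 gives $|A|\le6d/\delta$, so the functionals (4) have norm at most some $\Xi=O(d/\delta)$.

Projected online gradient ascent with step size $5/(\Xi\sqrt R)$ has average regret at most $5\Xi/\sqrt R$ against any sequence of such functionals [19]. Therefore, conditionally on the past,
$$\mathbb E\Big[\frac1n\sum_i\theta_{t,i}(w_i^*-w_{t,i})\Big]\le\frac{5\Xi}{\sqrt R}.$$
Take $R=\lceil(10PH\Xi/\varepsilon)^2\rceil$ and average Lemma 7 over the instances. The expected error is at most $17\delta+2(d+2)\kappa+\varepsilon/2\le\varepsilon$.

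A stage of $q$ simultaneous queries takes at most $1+qk/n$ rounds. So the number of rounds is at most the number of stages plus $k$ times the maximum number of queries per instance.

For $\eta=1/2$, there are $1+PH$ stages and at most $1+(2d+2)J$ queries per instance. This proves (a).

For (b), note that $\eta\ge1/(2\rho)$. There are $\widetilde O_m(1+\eta\rho)$ stages and $\widetilde O_m(\eta^{-(m-2)/2})$ queries per instance. Substituting the value of $\eta$ proves (b). ∎

### A.2 Lower Bound

The notation in this subsection is local.

For the first bound, let $n=k$ and let $\mathcal Z$ be a product of unit balls. Let $\ell_i(x)=\pm x_1$ with independent random signs. The optimum is $-1$, and every unqueried instance has expected loss 0. Hence $T^*\ge k/2$.

Now let $m\ge3$ and $T=T^*\ge k/2$. Put $L=2T$ and $N=\lceil3200T/k\rceil$. A packing of the sphere gives $N$ unit vectors in $\mathbb R^{m-1}$ with pairwise inner products at most $1-2\eta$, where $\eta=\Theta_m(N^{-2/(m-2)})$ and $\eta\le1/2$. Let $M$ be the least power of two exceeding $80L/\eta$, $N$ and a large absolute constant. Then
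$$M=O_m\big(T(T/k)^{2/(m-2)}\big). \tag{8}$$
Let $\mathbb F$ be the field with $M$ elements. Index the unit vectors as $u_\beta$, with $\beta$ in a set $\mathcal N\subset\mathbb F$ of size $N$.

**The losses.** Put $p_\beta=\frac12(u_\beta,1)$ and $g_\beta(z)=\langle(u_\beta,\eta-1),z\rangle$. Then $|g_\beta|\le2$ and
$$g_\beta(p_\beta)=\eta/2,\qquad-1\le g_{\beta'}(p_\beta)\le-\eta/2\quad(\beta'\ne\beta).$$
For $\mathcal J\subseteq\mathcal N$, define the cone
$$C_{\mathcal J}=\{z:\ g_\beta(z)+g_{\beta'}(z)\le0\text{ for all }\beta\ne\beta',\ \ g_\beta(z)\le0\text{ for all }\beta\in\mathcal J\}.$$
It contains $p_\beta$ exactly when $\beta\notin\mathcal J$. Let $\ell_{\mathcal J}(z)=\phi(\operatorname{dist}(z,C_{\mathcal J}))$, where $\phi(s)=\int_0^s\min\{x^\nu,1\}\,dx$. On $C_{\mathcal J}$, the oracle returns the subgradient 0.

**Lemma 8.** *The loss $\ell_{\mathcal J}$ satisfies Assumption 2. The reply at $z$ depends on $\mathcal J$ through at most one bit $\mathbf 1[\beta\in\mathcal J]$, where $\beta$ is determined by $z$.*

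*Proof.* The function $\phi$ is convex, nondecreasing and 1-Lipschitz, so $\ell_{\mathcal J}$ is convex and 1-Lipschitz. Let $\Pi_{\mathcal J}$ be the projection onto $C_{\mathcal J}$, and put $x=z-\Pi_{\mathcal J}z$. The map $z\mapsto x$ is nonexpansive. For $\nu>0$, the gradient is the projection of $|x|^{\nu-1}x$ onto the unit ball. The map $x\mapsto|x|^{\nu-1}x$ is $\nu$-Hölder with constant $2^{1-\nu}$, so Assumption 2 holds.

The reply is determined by $z$ and $\Pi_{\mathcal J}z$. At $z_0=\Pi_\emptyset z$, at most one $g_\beta$ is positive. If none is, or if that $\beta$ is not in $\mathcal J$, then $\Pi_{\mathcal J}z=z_0$. Otherwise consider $z_1=\Pi_{\{\beta\}}z$. It satisfies $g_\beta(z_1)=0$, since an inactive constraint would force $z_1=z_0$. Hence $g_{\beta'}(z_1)\le0$ for all $\beta'$, and $\Pi_{\mathcal J}z=z_1$. ∎

**The code.** A *state* is a line $s(x)=\alpha+\beta x$ over $\mathbb F$ with slope $\beta\in\mathcal N$. There are $S=MN\le M^2$ states. We need sets $\mathcal C_s\subset\{0,1\}^{\mathbb F}$, one for each state, with two properties.

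1. Words from different sets differ in more than $M/10$ positions.
2. Any $M/10$ or fewer positions of a uniform word in $\mathcal C_s$ are independent uniform bits.

Take a random binary matrix with $\lfloor0.52M\rfloor$ rows and $M$ columns. At most $2^{0.47M}$ words have weight at most $M/10$. By union bounds, with positive probability every nonzero combination of rows has weight above $M/10$, and any $M/10$ or fewer columns of the first $\lceil0.48M\rceil$ rows are linearly independent. The span of these first rows has at least $2^{0.04M-2}\ge S$ cosets in the row space. Take distinct cosets as the sets $\mathcal C_s$.

**The problem.** The instances are the tuples $(t,x,x',b)\in[L]\times\mathbb F^2\times\{0,1\}$, so $n=2LM^2\ge k$. Fix a state $s_1$.

A *basic model* is a choice of states $s_2,\dots,s_{L+1}$ and words $c_t\in\mathcal C_{s_{t+1}}$ for $t\in[L]$. For all $t$ and $x$, it gives instance $(t,x,s_t(x),c_t(x))$ the activation $p_{\beta_t}$, where $\beta_t$ is the slope of $s_t$. All its other activations are 0. Let $\mathcal Z$ be the convex hull of the basic models.

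Draw independent uniform permutations $\pi_1,\dots,\pi_L$ of the states. Given these, draw independent uniform words $c_{t,s}\in\mathcal C_{\pi_t(s)}$. Instance $(t,x,x',b)$ has loss $\ell_{\mathcal J}$, where
$$\mathcal J=\{\beta:\ c_{t,s}(x)\ne b\text{ for the state $s$ of slope $\beta$ with }s(x)=x'\}.$$
Let $s_1^*=s_1$, $s^*_{t+1}=\pi_t(s^*_t)$ and $c_t^*=c_{t,s^*_t}$. This basic model has loss 0, so $\min F=0$.

**Lemma 9.** *Suppose a mixture $z$ of basic models puts weight at most $1/2$ on those with $s_{L+1}=s^*_{L+1}$. Then $F(z)\ge\frac12(2M)^{-(2+\nu)}$.*

*Proof.* Let $i(t,x)=(t,x,s_t^*(x),1-c_t^*(x))$. The set $\mathcal J$ of this instance contains the slope $\beta_t^*$ of $s_t^*$. Consider the linear function
$$V(z)=\sum_{t,x}g_{\beta_t^*}(z_{i(t,x)}).$$
For a basic model, layer $t$ contributes to $V$ as follows.

- If $s_t\ne s_t^*$, the two lines meet in at most one point. The contribution is at least $-1$.
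- If $s_t=s_t^*$, the contribution is $\eta/2$ times the Hamming distance between $c_t$ and $c_t^*$. When $s_{t+1}\ne s_{t+1}^*$, this is at least $\eta M/20$.

So every basic model has $V\ge-L$, and every one with a wrong final state has $V\ge\eta M/20-L$. Hence $V(z)\ge\eta M/40-L\ge L$.

The $LM$ activations $z_{i(t,x)}$ therefore have average distance at least $1/(2M)$ from their cones. Jensen's inequality gives $F(z)\ge\frac{LM}n\phi(\frac1{2M})\ge\frac12(2M)^{-(2+\nu)}$. ∎

**Lemma 10.** *A $T$-round protocol guesses $s^*_{L+1}$ with probability at most $1/2$.*

*Proof.* Fix the protocol's random seed. By Lemma 8, each query can be answered by revealing one bit of one word $c_{t,s}$. We generate these bits lazily.

While at most $M/10$ bits of $c_{t,s}$ have been requested, answer new requests with fresh coins. In the round when this number is exceeded, *open* the pair $(t,s)$. That is, reveal $\pi_t(s)$ and sample $c_{t,s}$ uniformly among the words of $\mathcal C_{\pi_t(s)}$ that agree with the earlier answers. By property 2, this gives exactly the correct distribution. In addition, as soon as more than $S/2$ pairs of a layer are open, open the whole layer.

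The pairs opened in a round are determined by the earlier rounds. There are at most $2Tn/k$ queries, so the total number of opened pairs is at most
$$2\cdot\frac{2Tn/k}{M/10}=\frac{80T}{kN}LS\le\frac{LS}{40}.$$

At the start of a round, let $t_0$ be the first layer in which $(t_0,s^*_{t_0})$ is unopened, if there is one. Both $t_0$ and $s^*_{t_0}$ are determined by the history. That layer has at least $S/2$ unopened pairs. Given the history, $\pi_{t_0}(s^*_{t_0})$ is uniform over at least $S/2$ states and is independent of the later permutations. Therefore
$$\Pr[s_t^*=s\mid\text{history}]\le2/S\qquad\text{for all }t>t_0\text{ and all }s. \tag{9}$$

Call an opening *lucky* if it opens $(t,s_t^*)$ with $t>t_0$. By (9), the expected number of lucky openings is at most $L/20$. Each round opens at most one other pair of the true path. Opening the whole path thus requires at least $L-T=L/2$ lucky openings, which has probability at most $1/10$.

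If the path is not fully open at the end, (9) bounds the probability of a correct guess by $2/S$. The total is at most $1/10+2/S\le1/2$. ∎

**Proof of Theorem 2.** Represent the output as a mixture of basic models by a fixed rule. Guess the final state that has weight above $1/2$, if there is one. By Lemmas 9 and 10, the expected error is at least $\frac14(2M)^{-(2+\nu)}$. This must be at most $\varepsilon$, so $M\ge\rho/4$. By (8),
$$T^{m/(m-2)}=\Omega_m\big(\rho\,k^{2/(m-2)}\big),$$
which is the claimed bound. ∎

## References

1. F. Fu, X. Miao, J. Jiang, H. Xue, B. Cui. Towards communication-efficient vertical federated learning training via cache-enabled local updates. *PVLDB* 15(10), 2022.
2. Y. Liu et al. FedBCD: A communication-efficient collaborative learning framework for distributed features. *IEEE Trans. Signal Process.*, 2022.
3. T. Li et al. SplitCom: Communication-efficient split federated fine-tuning of LLMs via temporal compression. arXiv:2602.10564.
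4. J. Bae, J.-H. Ahn. CoeF-SFL: Preserving collaborative server-client learning with enhanced communication efficiency. arXiv:2609.34360.
5. J. W. Lavington, S. Vaswani, R. Babanezhad, M. Schmidt, N. Le Roux. Target-based surrogates for stochastic optimization. *ICML*, 2023.
6. Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599.
7. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
8. Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.
9. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
10. J. Birge, F. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *Eur. J. Oper. Res.*, 1988.
11. T. Parshakova, F. Zhang, S. Boyd. Implementation of an oracle-structured bundle method for distributed optimization. arXiv:2211.01418.
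12. D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 1990.
13. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
14. M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
15. B. Yamnitsky, L. Levin. An old linear programming algorithm runs in polynomial time. *FOCS*, 1982.
16. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974. E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
17. V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
18. A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
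19. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
20. B. H. Zhang et al. Expected variational inequalities. arXiv:2502.18605.
21. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
22. T. Chan, E. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.*, 2007.
23. L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Lab. Tech. J.*, 1984.
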